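# On the necessity of gradient descent dynamics for stability with time-varying cost functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that learns in real time should keep its parameters bounded when its convex costs change but share a minimizer. Gibson et al. (2025) gave sufficient conditions for this within one linear family, the high-order tuner. We prove converses for nonlinear descent methods of any order whose memory of past gradients fades. In dimension three or more there is a dichotomy. Either the method is, on average, gradient descent with scalar learning rates and one fixed preconditioner, or a finite noise-free data set drives it to infinity at the largest possible order of speed. For coordinate-wise and layer-wise methods with a constant learning rate, three properties are equivalent: boundedness, a regret bound against arbitrary costs, and having the form and the Lyapunov function of a high-order tuner. No stable method of this kind is accelerated, even on a fixed cost.

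## 1 Introduction

A model that is trained while it operates has no control over the order of its data. The least one can ask is that its parameters stay bounded when some fixed parameter fits all of that data perfectly. Adaptive control proves such statements with Lyapunov functions. Online learning studies the same algorithms through regret, often after assuming or enforcing boundedness.

Gradient Descent (GD) meets this requirement. So does the High-order Tuner (HT) of Morse (1992), in the discrete forms developed by Gaudio et al. (2021), Moreu & Annaswamy (2022) and Gibson et al. (2025). The last of these works raises three issues. Its analysis never allows a normalized learning rate above 2. Its authors expect that no method like Nesterov's can be both stable and accelerated (their Remark 3). And they present stability and regret as different design principles, with Adam on the side of regret.

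Sufficient conditions cannot settle these issues, because a failed Lyapunov argument says nothing about the algorithm. We therefore ask ***which optimizers are stable at all***, without fixing an update formula, a state dimension or a Lyapunov candidate. There are two main results, both for descent methods with fading memory in dimension at least three.

- **Stability forces the geometry of GD (Theorem 1).** The average step must be a nonnegative combination of the gradients, multiplied by one fixed positive definite matrix. Any departure from this, however small, lets the error grow in proportion to the sum of the learning rates. For continuous update rules the condition is also sufficient to exclude such growth.
- **Stability is equivalent to a regret bound (Theorem 2).** Suppose two groups of parameters are updated separately. Then boundedness alone forces the optimizer to contain the integrator of the HT, with gain at most 2, and to satisfy the regret bound of GD on every sequence of costs. This excludes acceleration.

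Section 2 defines the class of optimizers and Section 3 contains the results and proofs. Section 4 compares them with earlier work, and Section 5 applies them to familiar methods. Section 6 examines the hypotheses and Section 7 concludes.

## 2 Problem Statement and Update Rule

At time $t$ a deterministic optimizer holds $x_t\in\mathbb R^d$ and receives $g_t=\nabla f_t(x_t)$. We take the costs to be already divided by their smoothness bounds. The norm $\|\cdot\|$ is Euclidean. When a symmetric matrix $P\succ0$ has been specified, we write $\|y\|_*^2=\langle y,P^{-1}y\rangle$.

**Definition 1 (admissible).** A sequence $(f_t)$ is admissible if every $f_t$ is convex and 1-smooth and some $x^*$ minimizes all of them.

By Lemma A.1, the gradient $g$ of an admissible cost at $x$ satisfies
$$\langle g,x-x^*\rangle\ge\|g\|^2. \tag{1}$$
Conversely, let $\operatorname{hub}(r)=r^2/2$ for $|r|\le1$ and $\operatorname{hub}(r)=|r|-1/2$ otherwise. Put $f^0=0$ and
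$$f^g(x)=\|g\|^2\operatorname{hub}\!\left(\langle g,x-x^*\rangle/\|g\|^2\right).$$
This is the Huber loss of one noise-free data point with regressor $g/\|g\|$. It is convex, 1-smooth and minimized at $x^*$. Its gradient has norm at most $\|g\|$ and equals $g$ wherever (1) holds. To construct an admissible sequence, it is therefore enough to choose gradients one at a time subject to (1).

The optimizers we study have the form
$$x_{t+1}=x_t-a_t\big(\Phi(h_t)+\nu_t\big),\qquad h_t=(g_t,g_{t-1},\dots,g_0,0,0,\dots). \tag{2}$$
Here $\Phi$ maps bounded sequences of vectors, called histories, to $\mathbb R^d$. It need not be linear or continuous. The term $\nu_t$ accommodates transients such as bias correction.

**Assumption 1 (schedule).** The learning rates $a_t$ are positive and nonincreasing, and $\tau_t:=\sum_{s<t}a_s\to\infty$. The transient $\nu_t$ is a function of $g_0,\dots,g_t$. For each $G$ there are numbers $\bar\nu_t\to0$ such that $\|\nu_t\|\le\bar\nu_t$ when these gradients have norm at most $G$.

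**Assumption 2 (fading memory).** We have $\Phi(0)=0$. For each $G$ there are numbers $\rho_0\ge\rho_1\ge\cdots$ with $\rho:=\sum_k\rho_k<\infty$ such that $\|\Phi(h)-\Phi(\tilde h)\|\le\rho_k$ whenever $h,\tilde h$ are bounded by $G$ and share their first $k$ entries.

In particular $\|\Phi(h)\|\le\rho_0$, so bounded gradients always give $\|x_t-x_0\|=O(\tau_t)$.

**Definition 2 (drift).** A word $w=(w_1,\dots,w_\ell)$ is a finite list of vectors, its letters. Repeating $w$ periodically from the infinite past produces $\ell$ histories, one for each phase. The drift $D(w)$ is the mean of $\Phi$ over these histories. For a one-letter word we write $U(g)=\Phi(g,g,\dots)$. A word is *pointed* if the open cone
$$C_w=\{y:\langle w_j,y\rangle>0\text{ for all }j\}$$
is nonempty.

**Assumption 3 (descent).** There is $B\ge1$ such that $0<\|U(g)\|\le B\langle g,U(g)\rangle$ for all unit vectors $g$.

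**Definition 3 (split).** An optimizer is split if the coordinates form two nonempty blocks, $x=(x',x'')$, and each block is updated from its own gradients only. In (2) this means $\Phi(h)=(\Phi'(h'),\Phi''(h''))$.

**Remark 1.** Assumption 3 says that the optimizer goes downhill on a linear cost, at an angle bounded away from a right angle. Coordinate-wise methods are split, as are layer-wise methods with at least two layers. The HT of Gibson et al. is
$$x_t=\beta z_t+(1-\beta)y_t,\qquad y_{t+1}=x_t-\mu g_t,\qquad z_{t+1}=z_t-\gamma g_t. \tag{3}$$
It obeys $x_{t+1}-z_{t+1}=(1-\beta)\big(x_t-z_t+(\gamma-\mu)g_t\big)$. For $\beta\in(0,1]$, $\gamma>0$ and $y_0=z_0$, it is thus a split instance of (2) with $U(g)=\gamma g$.

## 3 What stability for time varying functions requires

We start with a short argument that needs no assumption on memory (§3.1). The general dichotomy follows in §3.2, and the characterization of stable split optimizers in §3.3.

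### 3.1 Warm-up: a speed limit for arbitrary memory

**Proposition 1.** *Consider any deterministic gradient-based split optimizer, not necessarily of the form (2), started at $x_0=0$. Suppose that its second block has dimension at least $T+1$. Suppose also that, for some $C\ge1$, every admissible sequence gives $\|x_t-x^*\|\le C\|x^*\|$ for $t\le T$. Then every sequence of gradients gives*
$$\|x'_T\|\le5C^2\sum_{t<T}\|g'_t\|.$$
*Moreover, for each $R>0$ there is a fixed convex 1-smooth $f$ with $\|x^*\|=R$ and*
$$f(x_T)-f(x^*)\ge\frac{R^2}{20C^2T+2}.$$

*Proof.* Condition (1) constrains only the sum over the two blocks, so we use the second block to compensate for an arbitrary input to the first.

Fix $g'_0,\dots,g'_{T-1}$. These determine $x'_0,\dots,x'_T$. Put
$$Y=\max_{t\le T}\|x'_t\|,\qquad A=\sum_{t<T}\|g'_t\|,\qquad p_t=Y\|g'_t\|+\|g'_t\|^2.$$
Successively choose $g''_t$ with $\|g''_t\|^2=p_t$, orthogonal to $x''_t$ and to all earlier $g''_s$. With $x^*=(0,-2\sum_{t<T}g''_t)$ we have
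$$\langle g_t,x_t-x^*\rangle=\langle g'_t,x'_t\rangle+2p_t\ge\|g'_t\|^2+p_t=\|g_t\|^2.$$
The sequence is therefore admissible, and $Y^2\le C^2\|x^*\|^2\le4C^2(YA+A^2)$. If $Y>5C^2A$, the right side is less than $\frac{24}{25}Y^2$, a contradiction.

For the second claim let $\Gamma=5C^2$ and let $e$ be a unit vector in the first block. Take $x^*=-Re$ and $f=f^{\gamma e}$ with $\gamma=R/(2\Gamma T+1)$. All gradients have norm at most $\gamma$, so
$$f(x_T)-f(x^*)\ge\gamma(R-\Gamma T\gamma)-\frac{\gamma^2}{2}=\frac{R^2}{4\Gamma T+2}. \tag{4}$$
∎

**Remark 2.** This covers momentum methods of every order with every predetermined schedule of coefficients. If the overshoot $C$ is independent of the dimension and the horizon, the worst-case rate on fixed costs is no better than $1/T$. The results below work in one fixed dimension and assume no uniform bound.

### 3.2 A dichotomy for general optimizers

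**Theorem 1.** *Let $d\ge3$ and let (2) satisfy Assumptions 1–3. At least one of the following holds.*

**(A)** *There is a matrix $P\succ0$ such that every pointed word $w$ satisfies*
$$D(w)=P\sum_j\alpha_jw_j\quad\text{for some scalars }\alpha_j\ge0.$$

**(B)** *There are a finite set $W$ spanning $\mathbb R^d$, an integer $M$ and constants $R,c>0$ with the following property. Whenever $\|x_0-x^*\|\ge R$, some sequence of costs from $\{f^g:g\in W\}$, which uses each of them in every $M$ consecutive steps, gives*
$$\|x_t-x^*\|\ge c\,\tau_t\quad\text{for all }t.$$

*Suppose also that $\Phi$ is continuous under entrywise convergence of uniformly bounded histories. Then (A) implies $\|x_t-x^*\|=o(\tau_t)$ on every admissible sequence with bounded gradients, so exactly one of (A) and (B) holds.*

The matrix $P$ comes from the following lemma. We write $r_+=\max\{r,0\}$.

**Lemma 1.** *Let $d\ge3$. For each unit vector $g$, let $v_g$ satisfy $\langle g,v_g\rangle=1$ and $\|v_g\|\le B$, and put*
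$$T_gy=y-\langle g,y\rangle_+v_g.$$
*Suppose every $T_g$ maps a nonempty compact set $Z\ne\{0\}$ into itself. Then, for some $P\succ0$, the set $Z$ contains the whole ellipsoid $\{y:\|y\|_*=\max_{z\in Z}\|z\|_*\}$.*

*Proof.* We pass to the convex hull, show that the one-sided maps $T_g$ pair up into linear projections, and apply Kakutani's theorem.

*The convex hull is invariant.* Let $K=\operatorname{conv}Z$, and let $y=\sum_i\lambda_iy_i$ be a convex combination of points of $Z$. Then $K$ contains
$$\sum_i\lambda_iT_gy_i=y-\Big(\sum_i\lambda_i\langle g,y_i\rangle_+\Big)v_g.$$
Since $0\le\langle g,y\rangle_+\le\sum_i\lambda_i\langle g,y_i\rangle_+$, the point $T_gy$ lies between this point and $y$. Hence $T_gK\subset K$. In particular, if $y$ maximizes $\langle\xi,\cdot\rangle$ on $K$, then
$$\langle g,y\rangle>0\quad\Longrightarrow\quad\langle\xi,v_g\rangle\ge0. \tag{5}$$

*The origin is interior.* Let $H(\xi)=\max_{y\in K}\langle\xi,y\rangle$. Take a unit vector $\xi$ with a maximizer $y\ne0$, and set
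$$q=-\xi+\frac{y}{3B\|y\|},\qquad g=\frac q{\|q\|}.$$
Then $\langle q,v_g\rangle=\|q\|\ge2/3$, so $\langle\xi,v_g\rangle\le-1/3$. By (5), $\langle q,y\rangle\le0$, which means $\|y\|\le3BH(\xi)$. This inequality also holds when the maximizer is $y=0$. For any other unit vector $\zeta$ it gives
$$H(\zeta)\ge\langle\zeta,y\rangle\ge\big(1-3B\|\zeta-\xi\|\big)H(\xi).$$
As $K\ne\{0\}$, the function $H$ is positive somewhere. Steps shorter than $1/(3B)$ carry positivity to the whole sphere. Thus $0\in\operatorname{int}K$.

*The maps pair up.* The convex function $H$ is differentiable at almost every $\xi$, and there the maximizer is $\nabla H(\xi)\ne0$. By Fubini's theorem, almost every unit $g$ satisfies $\langle g,\nabla H(\xi)\rangle\ne0$ for almost every $\xi$. Fix such a $g$.

Applying (5) to $g$ or to $-g$ shows that the open half-spaces $\{\xi:\langle\xi,v_g\rangle<0\}$ and $\{\xi:\langle\xi,v_{-g}\rangle<0\}$ meet in a null set. They are therefore disjoint, and the normalization gives $v_{-g}=-v_g$. The linear projection onto $g^\perp$,
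$$\Pi_gy=y-\langle g,y\rangle v_g,$$
now agrees at each point with $T_g$ or with $T_{-g}$. It therefore maps each of $Z$, $K$ and $K-K$ into itself.

*The geometry is Euclidean.* Give $\mathbb R^d$ the norm whose unit ball is $K-K$. Almost every hyperplane is the range of a projection of norm one. Since the $v_g$ are bounded, passing to limits gives this for every hyperplane. By Lemma A.2 the norm is $\|\cdot\|_*$ for some $P\succ0$.

In a Euclidean space, projections of norm one are orthogonal. The closed set $Z$ is thus invariant under almost all, and hence all, $*$-orthogonal projections onto hyperplanes. Let $y\in Z$, and let $\tilde y$ have the same $*$-norm and make a $*$-angle $\vartheta$ with $y$. For $n\ge3$, apply $n$ projections that each turn the vector by $\vartheta/n$ toward $\tilde y$. This gives $\cos^n(\vartheta/n)\,\tilde y\in Z$. Letting $n\to\infty$ gives $\tilde y\in Z$. ∎

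*Proof of Theorem 1.* Far from the minimizer the memory of the optimizer is negligible, and the costs can steer it with velocity $-D(w)$ inside the cone $C_w$. We split into cases according to whether this steering can reach infinity.

Translate so that $x^*=0$. A *move* is a segment from $y$ to $y-sD(w)$, with $s\ge0$ and both endpoints in $C_w$. Let $\mathcal R(x)$ consist of $x$ and all points reached from it by finitely many moves.

**Step 1: if $\mathcal R(x)$ is bounded for some $x\ne0$, then (A) holds.** Let $Z$ be its closure, and put $v_g=U(g)/\langle g,U(g)\rangle$ for unit $g$. Assumption 3 gives $\|v_g\|\le B$. If $\langle g,y\rangle>0$, moves with the one-letter word $g$ take $y$ arbitrarily close to $T_gy$. Hence $T_gZ\subset Z$, and Lemma 1 supplies $P$.

Let $w$ be pointed and let $y\in C_w$. Rescale $y$ so that it lies on the ellipsoid of Lemma 1. Approximating $y$ by points of $\mathcal R(x)$ shows that $y-sD(w)\in Z$ for small $s>0$. Since $\|y\|_*$ is maximal on $Z$, we obtain
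$$\langle y,P^{-1}D(w)\rangle\ge0. \tag{6}$$
This extends to the closure of $C_w$, which is $\{y:\langle w_j,y\rangle\ge0\text{ for all }j\}$. Farkas' lemma gives (A).

**Step 2: if $\mathcal R(x)$ is unbounded for every $x\ne0$, then (B) holds.** Every unit vector starts a chain of moves that ends at norm greater than 3. The cones are open, so small translates of this chain are also chains.

By compactness, there are finitely many words and constants $\delta,S>0$ with the following property. Each unit $x$ starts a polygonal path $y:[0,S_x]\to\mathbb R^d$ with $S_x\le S$, a uniformly bounded number of legs, and $\|y(S_x)\|\ge3$. On a leg labeled by the word $w$,
$$\dot y=-D(w),\qquad\langle w_j,y\rangle\ge\delta\quad\text{for all }j.$$
Let $W$ consist of all letters of these words together with a basis of $\mathbb R^d$. Put $m=|W|$ and $G=\max_{g\in W}\|g\|$. All gradients below have norm at most $G$.

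We build the costs in stages. Suppose a stage begins at time $t_0$ with $\lambda=\|x_{t_0}\|\ge R$. Take the path for $x=x_{t_0}/\lambda$ and put $s_t=(\tau_t-\tau_{t_0})/\lambda$. The stage ends at the first time $t_1$ with $s_{t_1}\ge S_x$.

While $s_t$ lies in a leg labeled $w$, schedule the letters of $w$ cyclically, and present $f^g$ for the scheduled letter $g$. There is one exception: at the times $t\equiv0,\dots,m-1\pmod M$, present the $m$ costs of $W$ in turn instead. We call these steps *overwritten*.

Fix $t\in[t_0,t_1]$. Suppose that every earlier step of the stage that was not overwritten returned its scheduled letter as the gradient. We claim that
$$\big\|x_t-\lambda y(\min\{s_t,S_x\})\big\|\le C\Big(1+\frac\lambda M\Big)+\sum_{r=t_0}^{t-1}a_r\bar\nu_r, \tag{7}$$
with $C$ independent of $\lambda$, $M$ and $t_0$. Apart from the transient, there are three sources of error.

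1. The true history differs from the periodic one. By Assumption 2, the start of a leg contributes at most $a_0\rho$ in total. An overwritten block that begins at time $r$ contributes at most $a_r(m\rho_0+\rho)$. By monotonicity, these $a_r$ sum to at most $2a_0+(\lambda S+a_0)/M$ over the stage.
2. Along a periodic history, $\Phi$ differs from its mean $D(w)$. The partial sums of the difference have norm at most $2\ell\rho_0$. Summation by parts bounds the contribution by $2\ell\rho_0a_0$ per leg.
3. Rounding the endpoints of a leg to whole steps contributes at most $2a_0\rho_0$.

This proves (7). Its last term is $o(\lambda)$ as $\lambda\to\infty$, uniformly in $t_0$, because $\bar\nu_r\to0$ and the weights sum to at most $\lambda S+a_0$.

Choose $M>m$ and then $R$ so large that, for all $\lambda\ge R$, the right side of (7) is at most $\lambda\min\{1,\delta/(2G)\}$. Require also that $R\delta\ge2G^2$ and $RS\ge a_0$. For $t<t_1$, the scheduled letter $g$ then satisfies
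$$\langle g,x_t\rangle\ge\lambda\delta/2\ge\|g\|^2,$$
so $\nabla f^g(x_t)=g$. By induction, (7) holds throughout the stage.

It follows that $\|x_t\|\ge\lambda\delta/(2G)$ for $t_0\le t<t_1$, and that $\|x_{t_1}\|\ge2\lambda$. The stage adds at most $2\lambda S$ to $\tau$. Since $\lambda$ at least doubles from one stage to the next, $\tau_t\le4\lambda S$ during the stage. This is (B), with $c=\delta/(8GS)$.

**Step 3: (A) and continuity exclude such growth.** Let $\|g_t\|\le G$ and fix $n$. The drift is continuous on words of length $n$. Replacing $w_j$ by $w_j+\theta y$ and letting $\theta\downarrow0$ shows that (6) holds whenever all $\langle w_j,y\rangle\ge0$. By compactness there is $\zeta>0$ such that, for words of length $n$ bounded by $G$ and for $\|y\|_*=1$,
$$\min_j\langle w_j,y\rangle\ge-\zeta\quad\Longrightarrow\quad\langle y,P^{-1}D(w)\rangle\ge-1/n. \tag{8}$$

Take $w=(g_s,\dots,g_{s+n-1})$. By Assumptions 1 and 2,
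$$\|x_{s+n}-x_s+na_sD(w)\|\le E_s:=a_s\rho+n\rho_0(a_s-a_{s+n})+\sum_{t=s}^{s+n-1}a_t\bar\nu_t.$$
Within this block, $\langle g_t,x_t\rangle\ge0$ and $\|x_t-x_s\|=O(n)$. Thus (8) applies to $y=x_s/\|x_s\|_*$ once $\|x_s\|_*$ exceeds a constant $R_n$. Enlarging $R_n$ if necessary, we then have
$$\|x_s-na_sD(w)\|_*\le\|x_s\|_*+a_s+\frac{n^2a_s^2\|D(w)\|_*^2}{2\|x_s\|_*}\le\|x_s\|_*+2a_s.$$
A block that starts outside radius $R_n$ therefore increases the norm by at most $2a_s+\|P^{-1/2}\|E_s\,$. A block that starts inside stays in a bounded set.

Sum over the block starts $s=0,n,2n,\dots$ up to time $t$. Their learning rates sum to at most $a_0+\tau_t/n$. The differences $a_s-a_{s+n}$ telescope, and the transients contribute $o(\tau_t)$. Hence
$$\limsup_{t\to\infty}\frac{\|x_t\|_*}{\tau_t}\le\frac{2+\|P^{-1/2}\|\rho}{n}.$$
Since $n$ is arbitrary, the proof is complete. ∎

**Remark 3.** In (B) the regressors are persistently exciting, and the costs in any $M$ consecutive steps determine $x^*$ uniquely. The divergence is therefore not the parameter drift that comes from noise or poor excitation. Decaying learning rates do not remove it, since (A) does not involve $a_t$. Under (A), the one-letter words give $U(g)=\alpha(g)Pg$. In steady state, a stable optimizer may adapt the length of its step but not its preconditioner.

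### 3.3 The split setting: stability, regret and the high-order tuner

For split optimizers even the scalars $\alpha_j$ can be fixed.

**Lemma 2.** *Let $d\ge3$ and let $\Phi$ be split and satisfy Assumptions 2 and 3 and (A). Then there is a block diagonal $P\succ0$ such that $D(w)=P\bar w$ for every word $w$, where $\bar w$ is the mean of its letters.*

*Proof.* For a unit vector $g$ in one block, $U(g)$ is nonzero, lies in that block, and is a positive multiple of $Pg$. So the matrix $P$ in (A) is block diagonal, and $E:=P^{-1}D$ has the form $E(w)=(E'(w'),E''(w''))$. We may assume that the coordinate vectors $e_1,e_2$ lie in the first block and $e_d$ in the second. For a scalar word $b$ of length $\ell$, put $\varphi(b)=\langle e_d,E(be_d)\rangle$.

Let $a$ be a scalar word of the same length with positive letters, and let $s,r\in\mathbb R$. The word
$$ae_1+be_2+(sa+rb)e_d$$
is pointed, and its letters lie in the hyperplane $\{g:g_d=sg_1+rg_2\}$. By (A), so does its image under $E$. The first two coordinates of that image do not depend on $s$ or $r$. Hence
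$$\varphi(sa+rb)=s\varphi(a)+r\varphi(b).$$
In particular $\varphi$ is homogeneous. Given $b$ and $\tilde b$, choose $a$ so that both $a$ and $a+b$ are positive. Then
$$\varphi(a)+\varphi(b+\tilde b)=\varphi(a+b+\tilde b)=\varphi(a)+\varphi(b)+\varphi(\tilde b),$$
so $\varphi$ is linear. It is also invariant under cyclic shifts, and therefore $\varphi(b)=\eta\bar b$. Here $\eta=\langle e_d,P^{-1}U(e_d)\rangle>0$ does not depend on $\ell$. Rescale $P$ so that $\eta=1$.

Now take any word $w'$ and any vector $y$ in the first block. For $\theta>0$ put $b_j=\theta-\langle y,w'_j\rangle$. Every letter of $w'+be_d$ has inner product $\theta$ with $y+e_d$. By (A),
$$\langle y,E'(w')\rangle+\theta-\langle y,\bar w'\rangle\ge0.$$
As $y$ and $\theta$ are arbitrary, $E'(w')=\bar w'$. Exchanging the blocks in this last argument, with $e_1$ in place of $e_d$, gives $E''(w'')=\bar w''$. ∎

**Theorem 2.** *Let $d\ge3$. Let (2) be split, with $a_t=1$ and $\nu_t=0$, and let it satisfy Assumptions 2 and 3. The following are equivalent.*

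**(a) Stability.** *The iterates are bounded for every $x_0$ and every admissible sequence.*

**(b) Regret.** *There is $P\succ0$ such that, for all $x_0$, $u$ and $T$ and every sequence of gradients,*
$$\sum_{t<T}\langle g_t,x_t-u\rangle\le\tfrac12\|x_0-u\|_*^2+\sum_{t<T}\|g_t\|^2.$$

**(c) High-order tuner form.** *There is $P$ with $0\prec P\preceq2I$ such that the following holds for every sequence of gradients. Let*
$$z_0=x_0,\qquad z_{t+1}=z_t-Pg_t.$$
*Then $x_t-z_t$ is a function of the past gradients that forgets them, in the sense of (11) below. Moreover, there is a function $Q_t$ of the past gradients, with $Q_0=0$ and $Q_t\ge\frac14\|x_t-z_t\|^2$, such that for every $u$*
$$V_t=\tfrac12\|z_t-u\|_*^2+Q_t\quad\text{satisfies}\quad V_{t+1}-V_t=\|g_t\|^2-\langle g_t,x_t-u\rangle. \tag{9}$$

*Proof.* Summing (9) and using $V_T\ge0$ shows that (c) implies (b).

Assume (b). Run an admissible sequence up to time $t$ and append the gradient $(x_t-x^*)/2$. With $u=x^*$, inequality (1) for the earlier steps gives $\frac14\|x_t-x^*\|^2\le\frac12\|x_0-x^*\|_*^2$. This proves (a).

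It remains to show that (a) implies (c). We identify $z_t$ as the point where the optimizer would come to rest, define $Q_t$ so that (9) is an identity, and turn any negative value of $Q_t$ into a divergent trajectory.

*The integrator.* Property (a) excludes (B), so Theorem 1 and Lemma 2 give $D(w)=P\bar w$. Apply this to the word made of $g_0,\dots,g_{t-1}$ followed by $n$ zeros. At phase $s$, its periodic history and the true history of the same input share $s+1+n$ entries. Hence
$$\Big\|\sum_{s<t+n}\Phi(h_s)-P\sum_{s<t}g_s\Big\|\le\sum_{j>n}\rho_j.$$
Letting $n\to\infty$ gives
$$\psi_t:=x_t-z_t=\sum_{j\ge1}\Phi(\underbrace{0,\dots,0}_{j},g_{t-1},\dots,g_0,0,\dots). \tag{10}$$
For gradients bounded by $G$, Assumption 2 now yields
$$\|\psi_t\|\le\rho,\qquad\|\psi-\tilde\psi\|\le\omega_k:=\sum_{j>k}\rho_j, \tag{11}$$
where $\psi,\tilde\psi$ are the offsets after any two pasts that share their last $k$ gradients. In particular, $\|\psi_t\|\le\omega_k$ after $k$ zero gradients.

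*The Lyapunov candidate.* Define
$$Q_t=\sum_{s<t}\Big(\|g_s\|^2-\tfrac12\langle g_s,Pg_s\rangle-\langle g_s,\psi_s\rangle\Big).$$
Expanding $\|z_{t+1}-u\|_*^2$ verifies (9). Also $Q_t=Q'_t+Q''_t$, where each term depends on one block only, and (9) holds in each block separately.

*Nonnegativity.* Suppose that some finite input to the first block, with sum $\sigma$, gives $Q'=-3q<0$. Extend it by $m$ pulses equal to $-\sigma/m$, each preceded by $k$ zeros, and then by $k$ more zeros. The resulting word sums to zero. Let $N$ be its length, and feed it periodically to the first block.

By (11), in each period the original input contributes at most $-3q+O(\omega_k)$ to $Q'$. The pulses contribute at most $\|\sigma\|^2/m+\|\sigma\|\omega_k$. Fix $m$ and $k$ so large that every period contributes at most $-2q$.

Take $x^*=0$ and $x'_0=0$. Then $z'_t$ returns to zero after every period, and $x'_t$ is bounded. By (9), the bounded sequence
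$$p_t=\|g'_t\|^2-\langle g'_t,x'_t\rangle+q/N$$
sums to at most $-q$ over each period. Feed the second block with
$$g''_t=p_t\,x''_t/\|x''_t\|^2.$$
As long as $\|z''_t\|$ stays above a sufficiently large constant, induction and (11) give $\|g''_t\|\le1$ and $\|x''_t-z''_t\|=O(1)$. Under the same condition,
$$\langle g_t,x_t\rangle-\|g_t\|^2=\frac qN-\frac{p_t^2}{\|x''_t\|^2}\ge0,$$
so the gradients are admissible, and
$$\tfrac12\|z''_{t+1}\|_*^2-\tfrac12\|z''_t\|_*^2=-p_t+O\big(1/\|z''_t\|\big).$$
The quantity $\frac12\|z''_t\|_*^2$ thus changes by $O(1)$ within a period and gains at least $q/2$ over each full period. If $\|x''_0\|$ is large enough, the condition holds forever and $\|x_t\|\to\infty$. This contradicts (a). Therefore $Q'_t\ge0$, and by the same argument $Q''_t\ge0$.

Finally, $Q_1\ge0$ for all $g_0$ gives $P\preceq2I$. The inequality $Q_{t+1}\ge0$ for the choice $g_t=\psi_t/2$ gives $Q_t\ge\frac14\|\psi_t\|^2$. ∎

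**Corollary 2.1.** *An optimizer that satisfies the equivalent conditions of Theorem 2 has the following properties.*

1. *On admissible sequences, $\|x_t-x^*\|^2\le2\|x_0-x^*\|_*^2$.*
2. *If the admissible costs are $L$-smooth with $L<1$, then*
$$\sum_{t\ge0}\big[f_t(x_t)-f_t(x^*)\big]\le\frac{\|x_0-x^*\|_*^2}{2(1-L)}.$$
3. *On arbitrary convex $G$-Lipschitz costs, feeding it subgradients divided by $\sqrt T$ gives regret at most $\big(\frac12\|x_0-u\|_*^2+G^2\big)\sqrt T$ against any $u$.*
4. *Every input gives $\|x_T-x_0\|\le2\sum_{t<T}\|g_t\|$.*
5. *For each $T$ and $R>0$, some fixed convex 1-smooth cost with $\|x_0-x^*\|=R$ has $f(x_T)-f(x^*)\ge R^2/(8T+2)$. On the cost $\|x\|^2/(2\kappa)$, halving a nonzero initial error takes at least $\kappa/5$ steps.*

*Proof.* Item 1 was shown in the proof that (b) implies (a). For item 2, Lemma A.1 and convexity give
$$\langle g_t,x_t-x^*\rangle-\|g_t\|^2\ge(1-L)\big[f_t(x_t)-f_t(x^*)\big],$$
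and we apply (b). Item 3 is (b) multiplied by $\sqrt T$, together with convexity.

For item 4, substituting $g_t=(x_t-u)/2$ in (9) shows that $\|x_t-u\|\le2\sqrt{V_t}$ always holds. Therefore $\sqrt{V_{t+1}}\le\sqrt{V_t}+\|g_t\|$ for any $g_t$. Now take $u=x_0$, for which $V_0=0$.

The first claim of item 5 is the computation (4) with $\Gamma=2$. For the second, item 4 and induction give $\|x_t-x_0\|\le\big((1+2/\kappa)^t-1\big)\|x_0\|$. Halving the error thus requires $t\ge\frac\kappa2\ln\frac32>\kappa/5$. ∎

**Remark 4.** The constant 2 is attained by GD with learning rate 2. Theorem 2 does not force the optimizer to be linear. For example, take $P=I$ and $x_t=z_t+F(g_{t-1})$, where $F$ is any coordinate-wise map with $\|F(g)\|\le\|g\|/2$. Then $Q_t\ge0$ by Young's inequality, so this method is stable. The theorem confines nonlinearity to the offset $x_t-z_t$.

## 4 Connections to existing literature

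### 4.1 High-order tuner and converse theorems

Gibson et al. (2025) certify (3) with the candidate $\|z_t-x^*\|^2+\xi_t\|y_t-z_t\|^2$. Their analysis, like those of Gaudio et al. (2021) and Moreu & Annaswamy (2022), starts from a chosen architecture. Theorem 2 derives the integrator, the shape of the candidate and the bound $\gamma\le2$ from boundedness.

In the language of Willems (1972), (9) is a dissipation identity, and Theorem 2 is a converse passivity theorem. The closest result of that type that we know is due to Khong & van der Schaft (2018). It treats linear, possibly time-varying systems, assumes a uniform closed-loop gain, and relies on the S-procedure. Here the optimizer is nonlinear, and we assume only that each trajectory is bounded.

Several ideas in the proofs are classical. The notion of fading memory is adapted from Boyd & Chua (1985). Building a norm from a bounded reachable set goes back to Rota & Strang (1960) and Barabanov (1988). The passage from periodic averages to (10) is in the spirit of Livšic (1971). The orthogonal gradients in Proposition 1 are a resisting oracle in the sense of Nemirovski & Yudin (1983).

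### 4.2 Accelerated methods

Lessard & Seiler (2020) and Guille-Escuret et al. (2022) show that GD is worst-case optimal when the gradients are known only to satisfy sector-type conditions like (1). Such bounds leave room for a method that is merely stable on varying costs and fast on fixed ones. Proposition 1 and Corollary 2.1 exclude this for split optimizers, and so confirm the expectation of Gibson et al. for that class. Attia & Koren (2021) prove a different kind of instability for Nesterov's method, namely sensitivity to perturbations on a fixed cost.

### 4.3 Online learning and nonlinear optimizers

Passivity has been used to derive regret bounds, for example by Cheung & Piliouras (2021). Theorem 2 derives both from boundedness on problems that have a perfect fit.

Counterexamples are known for several individual optimizers. Reddi et al. (2018) and Heilman & Mohanty (2026) treat Adam on linear costs with conflicting minimizers. Karimireddy et al. (2019) treat sign descent, and Beznosikov et al. (2023) treat top-$k$ compression. Parshakova et al. (2026) treat Muon on a nonsmooth convex cost. Theorem 1 gives one criterion for the whole fading-memory class.

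The last three works restore convergence with error feedback, whose analysis tracks an auxiliary iterate like $z_t$. By Theorem 2, every stable split optimizer in our class has such an iterate.

## 5 Worked examples

**Example 1 (sign descent).** Here (B) can be seen directly, using a cyclic pattern like that of Beznosikov et al. Take the letters $(3,-1,-1)$, $(-1,3,-1)$ and $(-1,-1,3)$. Each has inner product 1 with $\mathbf 1=(1,1,1)$, while their sign vectors sum to $-\mathbf 1$. Start from $x_0=x^*+R\mathbf 1$ with $R$ large, and let $a_t=1$. Cycling through the three Huber costs gives $x_{t+3}=x_t+\mathbf 1$.

**Example 2 (Adam, RMSProp and clipping).** Adam (Kingma & Ba, 2015) with $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$ has the form (2). Its memory satisfies $\rho_k=O(\beta_1^k+\beta_2^{k/2})$, and its bias correction is a transient $\nu_t$. It is split, and
$$U(g)_i=\frac{g_i}{|g_i|+\epsilon}$$
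satisfies Assumption 3 and is not linear. By Lemma 2, (B) holds for $d\ge3$. The error grows like $t$ for a constant learning rate, and like $\sqrt t$ for $a_t=a_0/\sqrt{t+1}$. The same reasoning applies to RMSProp, and to GD with gradients clipped per coordinate or per layer.

**Example 3 (Muon on one matrix).** Consider Muon (Jordan et al., 2024) without weight decay, on a matrix with at least two rows and two columns. It forms an exponential average $A$ of the gradients and applies an odd polynomial $q$ to the singular values of $A/(\|A\|_F+\epsilon)$, where $\epsilon>0$. Suppose $q$ is nonlinear and positive on $(0,1]$. The update is Lipschitz in $A$, which gives Assumption 2. Compactness gives Assumption 3.

If (A) held, every rank-one matrix would be an eigenvector of $P$. These matrices form a connected spanning set, so $P$ would be a multiple of the identity. Diagonal matrices of rank two would then force $q(s)/s$ to be constant near zero. This is impossible, so (B) holds.

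## 6 Which hypotheses are needed?

***Theorem 1 is false in dimension two.*** Let $\Phi$ cube each coordinate of the current gradient, and let $x^*=0$. In the plane, $x_1g_1+x_2g_2\ge0$ implies $(x_1g_1)^3+(x_2g_2)^3\ge0$. The step therefore does not increase the $\ell_4$ norm to first order. For bounded gradients this gives $\|x_{t+1}\|_4^2\le\|x_t\|_4^2+O(a_t^2)$, so (B) fails. The gradients $(1,0)$, $(0,1)$ and $(1,1)$ force $P$ to be a multiple of the identity, and then $(1,2)$ violates (A).

***Theorem 2 is false without splitting.*** GD with the whole gradient clipped, $\Phi=g/\max\{1,\|g\|\}$, never increases $\|x_t-x^*\|$. Its drift is not linear, so (c) fails. Our results do not exclude acceleration for optimizers that couple all of their coordinates.

The results also have limits of scope. They concern global stability, so (B) may require a large initial error. Its costs are not individually strongly convex. The model (2) excludes randomization, function values, projection and weight decay. AdaGrad and AMSGrad do not have fading memory, so only Proposition 1 applies to them.

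## 7 Conclusions

Stability for time-varying costs largely determines the form of a fading-memory descent method. In three or more dimensions, its average step must be that of GD in one fixed Euclidean geometry. If it is split and has a constant learning rate, it must be a high-order tuner with gain at most 2, possibly with a nonlinear offset. For these methods a stability proof and the regret bound (b) establish the same property. A natural next question is quantitative: how far may an optimizer depart from (A) when every cost has condition number at most $\kappa$?

## A Technical Lemmas

The following two published results are used without proof.

**Lemma A.1 (co-coercivity; Nesterov, 2018, Theorem 2.1.5).** *If $f$ is convex and $L$-smooth with minimizer $x^*$, then $\|\nabla f(x)\|^2\le L\langle\nabla f(x),x-x^*\rangle$ for all $x$.*

**Lemma A.2 (Kakutani, 1939, in the hyperplane form of James, 1947).** *Let $X$ be a real normed space of finite dimension at least three. If every hyperplane through the origin is the range of a linear projection of norm one, then the norm of $X$ comes from an inner product.*
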